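\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assum}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}_2}

\title{\bf Federated Averaging Hamiltonian Monte Carlo:\\ A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, elementary proof of the Wasserstein convergence theorem of
Liang, Zhang, Deng, Song and Lin for Federated Averaging Hamiltonian Monte Carlo
(FA-HMC). It covers heterogeneous data, stochastic gradients, correlated momenta, and
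any numbers of leapfrog and local steps. We subtract an explicit linear process from the
errors of all nodes at once, and the remainder contracts by the triangle inequality. No
moment bound on the iterates and no client-drift lemma is needed. The proof also removes
the hidden logarithmic factors in the dimension and improves the cost of private
momentum from quadratic to linear in the number of local steps.
\end{abstract}

\noindent{\it Keywords:} Federated sampling, Hamiltonian Monte Carlo, Synchronous
coupling, Stochastic approximation, Wasserstein distance

\section{Introduction}

In Bayesian federated learning, several nodes sample from a joint posterior while keeping
their data private and communicating rarely. The FA-HMC algorithm of \citet{liang2024}
lets each node run unadjusted Hamiltonian Monte Carlo (HMC) on its own loss, and averages
the positions once every $T$ iterations. The main theorem of that paper, its
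Theorem~4.1, gives a step size and an iteration count that achieve a prescribed accuracy
for strongly log-concave targets.

The original proof follows the average of the nodes. The average does not satisfy a
closed recursion, so one must bound how far the nodes drift from it, and this requires
moment bounds that are uniform in time. The leapfrog trajectory and the exact trajectory
are also both expanded around their starting points. Altogether the argument uses ten
preliminary lemmas and imports contraction estimates from \citet{deng2021} and
\citet{chen2019}. Section~\ref{sec:related} discusses other earlier work and the origin
of the tools used below.

This note makes three contributions.

(1) We prove the theorem from two short lemmas. The first concerns a perturbed linear
recursion and accounts for all effects of federation. The second bounds the change in a
gradient under Gaussian smoothing. The only property of exact HMC that we use is that it
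preserves the target.

(2) We obtain a sharper bound. It has explicit constants and no factors of $\log d$, and
the term $T^2(1-\rho)N$ in the iteration count can be replaced by $T(1-\rho)N$.

(3) We make explicit how the step-size constant depends on the gradient noise. This
dependence is implicit in the original proof and disappears as $d\to\infty$. An example
shows that it cannot be removed in general.

\paragraph{Roadmap:} Sections~\ref{sec:prelim} and~\ref{sec:alg} fix the setting.
Section~\ref{sec:theory} states the results and explains the idea, and
Section~\ref{sec:concl} concludes. The whole proof of the main theorem is in
Sections~\ref{sec:settings}--\ref{sec:pflem} of the supplementary material.

\section{Preliminaries}\label{sec:prelim}

\subsection{Problem Setup}

Node $c\in\{1,\dots,N\}$ has a loss $f^{(c)}:\R^d\to\R$ and a weight $w_c>0$, with
$\sum_cw_c=1$. The target is $\pi\propto e^{-f}$, where $f=\sum_cw_cf^{(c)}$. We write
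$\theta^*$ for the minimizer of $f$, $|\cdot|$ for the Euclidean norm and $\W$ for the
$2$-Wasserstein distance, and we set
\[
\omega=\sum_cw_c^2,\qquad B^2=\sum_cw_c|\nabla f^{(c)}(\theta^*)|^2 .
\]

\subsection{Hamiltonian Dynamics and the Leapfrog Scheme}

Exact HMC follows the equation $z''=-\nabla f(z)$, that is,
\begin{equation}\label{eq:flow}
z(s)=z(0)+sz'(0)-\int_0^s(s-u)\nabla f(z(u))\,du .
\end{equation}
This flow preserves phase-space volume and the energy $f(z)+|z'|^2/2$. Hence, if
$(z(0),z'(0))\sim\pi\otimes N(0,I_d)$, then $z(s)\sim\pi$ for every $s$ \citep{neal2011}.

The leapfrog scheme starts from a position $x_0$ and a momentum $q_0$ and takes $K$ steps
of size $\eta$:
\[
x_{k+1}=x_k+\eta q_k-\frac{\eta^2}{2}g_k,\qquad
q_{k+1}=q_k-\frac{\eta}{2}(g_k+g'_{k+1}).
\]
Here $g_k$ and $g'_k$ are stochastic gradients evaluated at $x_k$. Throughout, we write
\[
h=K\eta,\qquad \gamma=h^2,\qquad \alpha=\gamma/2 .
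\]
Put $\bar g_0=g_0$ and $\bar g_j=(g_j+g'_j)/2$ for $j\ge1$. Then
$x_{k+1}-2x_k+x_{k-1}=-\eta^2\bar g_k$, and summing twice gives
\begin{equation}\label{eq:leap}
x_k=x_0+k\eta q_0-\sum_{j<k}a_{kj}\bar g_j,\qquad
a_{k0}=\frac{k\eta^2}{2},\quad a_{kj}=(k-j)\eta^2\quad(j\ge1).
\end{equation}
For $k\le K$ these weights satisfy
\begin{equation}\label{eq:weights}
\sum_{j<k}a_{kj}=\frac{(k\eta)^2}{2}\le\alpha,\qquad
\sum_{j<k}a_{kj}^2\le K\eta^2\alpha=\frac{\gamma^2}{2K}.
\end{equation}

\section{FA-HMC Algorithm and Assumptions}\label{sec:alg}

All nodes start at a common point $\theta_0\sim\pi_0$ with finite second moment. Fix
$\rho\in[0,1]$ and an integer $T\ge1$. Iteration $t=0,1,\dots$ has three steps.
\begin{enumerate}
\item Node $c$ takes the momentum
$p_t^{(c)}=\sqrt\rho\,\xi_t+\sqrt{(1-\rho)/w_c}\,\xi_t^{(c)}$, where $\xi_t$ and the
$\xi_t^{(c)}$ are fresh independent standard Gaussian vectors.
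\item With this momentum it runs $K$ leapfrog steps for $f^{(c)}$ from its position
$X_t^{(c)}$.
\item If $T$ divides $t+1$, then $X_{t+1}^{(c)}$ is the $w$-weighted average of all the
endpoints. Otherwise it is the endpoint of node $c$.
\end{enumerate}
Let $\pi_t$ be the law of $\theta_t=\sum_cw_cX_t^{(c)}$.

\subsection{Assumptions}

The assumptions are those of \citet{liang2024}. We write $\kappa=L/\mu$.

\begin{assum}[Strong convexity]\label{as:convex}
Every $f^{(c)}$ is $\mu$-strongly convex, with $\mu>0$.
\end{assum}

\begin{assum}[Smoothness]\label{as:smooth}
Every $\nabla f^{(c)}$ is $L$-Lipschitz.
\end{assum}

\begin{assum}[Hessian smoothness]\label{as:hess}
For all $c$ and all $x,y,p\in\R^d$,
\[
|(\nabla^2f^{(c)}(x)-\nabla^2f^{(c)}(y))p|\le L_H|x-y|\,|p|_\infty .
\]
\end{assum}

\begin{assum}[Bounded variance]\label{as:var}
Given the point of evaluation, the error of each stochastic gradient has mean square at
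most $\sigma_g^2Ld$.
\end{assum}

As in the original analysis, stochastic gradients are unbiased, and each evaluation uses
a fresh independent seed.

\section{Theoretical Results}\label{sec:theory}

\subsection{Main Results}

The following is Theorem~4.1 of \citet{liang2024}, with its constants spelled out and
with $O$ in place of $\widetilde O$. A fraction with denominator zero is read as
$+\infty$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:convex}--\ref{as:var} hold, and suppose that
$\W(\pi_0,\pi)^2\le Ad$ and $B^2\le Ad$ for some $A\ge1$. There is $C_0>0$, depending
only on $L$, $\kappa$, $L_H^2/L^3$ and $A$, with the following property. For any
$\epsilon>0$, choose
\begin{equation}\label{eq:step}
\gamma=(K\eta)^2=C\min\Bigl\{\frac1L,\ \frac{\epsilon}{\sqrt d\,T},\
\frac{\epsilon^2}{dT^2(1-\rho)N},\ \frac{K\epsilon^2}{d\,\omega\sigma_g^2}\Bigr\},
\end{equation}
where $0<C\le C_0/\max\{1,\sqrt\Lambda\}$ and
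$\Lambda=\min\{\sigma_g^2/(KT),\ \epsilon/(\omega\sqrt d)\}$. Then
\[
\W(\pi_t,\pi)\le\epsilon\qquad\text{for all }\
t\ge t_\epsilon:=\Bigl\lceil\frac{2}{\mu\gamma}\log_+\frac{4Ad}{\epsilon^2}\Bigr\rceil .
\]
For $\epsilon^2\le d/2$, the numbers of iterations and of communications satisfy
\begin{align*}
t_\epsilon&=\frac{d\log(d/\epsilon^2)}{\epsilon^2}\,
O\Bigl(T^2\bigl(\gamma+(1-\rho)N\bigr)+\frac{\omega\sigma_g^2}{K}\Bigr),\\
\frac{t_\epsilon}{T}&=\frac{d\log(d/\epsilon^2)}{\epsilon^2}\,
O\Bigl(T\bigl(\gamma+(1-\rho)N\bigr)+\frac{\omega\sigma_g^2}{KT}\Bigr),
\end{align*}
with implied constants depending only on $L,\mu,A$ and $C$.
\end{theorem}

\begin{remark}[The constants]\label{rem:const}
The original theorem is phrased for $d\to\infty$. Since $\omega\ge1/N$, we have
$\Lambda\le1$ as soon as $d\ge N^2\epsilon^2$, and then $C=C_0$ is allowed whatever the
noise level. The choice $C=C_0/\max\{1,\sigma_g\}$ works for all $\epsilon,d,N,K,T$ and
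$\rho$ at once. The original statement does not list $\sigma_g$ among the parameters of
$C$, but its proof absorbs a term of order $\sigma_g^2d/K$ from its Lemma~D.7 into
$O(d)$. It therefore treats $\sigma_g^2/K$, which is at least $\Lambda$, as bounded.
Proposition~\ref{prop:lb} shows that no single $C$ works for all $\sigma_g$ and $N$ at
fixed $d$. Finally, the condition $\epsilon^2\le d/2$ is used only to rewrite
$t_\epsilon$ in terms of $\log(d/\epsilon^2)$, which vanishes at $\epsilon^2=d$.
\end{remark}

\subsection{Convergence Behaviour of FA-HMC}

Theorem~\ref{thm:main} is obtained by substituting \eqref{eq:step} into the next bound.
Set
\[
G=B+L\sqrt{2d/\mu},\qquad \sigma=\sigma_g\sqrt{Ld/K}.
\]

\begin{theorem}[Convergence]\label{thm:conv}
Let Assumptions~\ref{as:convex}--\ref{as:var} hold and let $\gamma\le\mu/(2L^2)$. Then
for all $t\ge0$,
\[
\W(\pi_t,\pi)\le\Bigl(1-\frac{\mu\gamma}{4}\Bigr)^t\W(\pi_0,\pi)+\mathcal E,
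\]
where
\[
\mathcal E=9\kappa\Bigl(\gamma TG+\sqrt{\gamma T(1-\rho)Nd}
+\sigma\sqrt{\gamma\omega/L}+\sigma\gamma\sqrt T\Bigr)+\frac{2\gamma L_H\sqrt d}{\mu}.
\]
\end{theorem}

The second term in the bracket contains $T$ rather than $T^2$. So the proof of
Theorem~\ref{thm:main} also applies with $T(1-\rho)N$ in place of $T^2(1-\rho)N$, both in
\eqref{eq:step} and in the bound on $t_\epsilon$. Moreover, if $B^2=O(d)$,
$1-\rho=O(\gamma/N)$ and $\sigma_g^2=O(K\gamma)$, then $\mathcal E=O(\gamma T\sqrt d)$.
This recovers the $O(\sqrt d\,\epsilon^{-1}\log(d/\epsilon^2))$ communications found by
\citet{liang2024} for vanilla FA-HMC.

The idea of the proof is as follows. We compare every node with one stationary exact HMC
chain $Z_t$. Within an iteration, we evaluate all gradients on the straight line that
leaves $Z_t$ with the averaged momentum. The errors of the nodes then undergo a
gradient-descent contraction with three perturbations: a term whose average over the
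nodes is zero, a martingale difference, and a small remainder. We feed the first two into
the same recursion with the Hessian replaced by the scalar $L$. A scalar commutes with
averaging, so this recursion can be solved explicitly, and each communication erases all
the heterogeneity it has accumulated. After subtracting the solution, only the triangle
inequality is needed.

\section{Conclusions and Future Work}\label{sec:concl}

The convergence theorem for FA-HMC reduces to one identity for a single iteration and one
lemma on linear recursions. We have not revisited the lower bound or the varying step
sizes of \citet{liang2024}, and we have not optimized the dependence on $\kappa$. The
constant $L_H$ enters only through Lemma~\ref{lem:gauss}, which concerns the global loss
alone. It would be natural to replace this step by the method of \citet{pedrotti2026},
which needs no third derivatives.

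\appendix
\section*{Supplementary Material}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:lb} states the
example mentioned in Remark~\ref{rem:const}. Section~\ref{sec:settings} introduces the
notation and the two lemmas. Sections~\ref{sec:pfmain}--\ref{sec:pflem} prove the
theorems and the lemmas, and Section~\ref{sec:pflb} verifies the example.

\section{Related Work}\label{sec:related}

\paragraph{Federated sampling.}
The algorithm, the theorem, and the coupling with exact HMC through the averaged momentum
are due to \citet{liang2024}. The case $K=1$ is federated averaging Langevin dynamics,
studied by \citet{deng2021} and, with random communication times, by
\citet{plassier2023}. The latter bound already has a momentum term that is linear in the
mean time between communications. \citet{liang2026} obtain better communication rates
without Hessian smoothness for a different algorithm, which uses a control variate. Their
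analysis assumes exact gradients, a common momentum and communication after every
trajectory, so it does not give Theorem~\ref{thm:main}.

\paragraph{Discretization error.}
Splitting a local error into its conditional mean and a centered part is standard for
Langevin algorithms \citep{durmus2019,dalalyan2019}. The role of $\nabla\Delta f$ in
obtaining a $\sqrt d$ rate appears in \citet{li2022} and \citet{dalalyan2026}.
Lemma~\ref{lem:gauss} observes that Assumption~\ref{as:hess} controls this quantity. For
the single-node Langevin algorithm, \citet{pedrotti2026} also use an error recursion with
an averaged Hessian and stationary local errors. They shift the error by a corrector
obtained from a Poisson equation.

\paragraph{Stochastic approximation.}
Comparing a contractive iteration with a linear process driven by the same noise is a
known device; see \citet{tsitsiklis1994} and \citet{wainwright2019}.
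Lemma~\ref{lem:linear} adapts it by letting the linear process undergo the averaging
steps and carry the heterogeneity. This is what replaces the drift and moment lemmas. In
federated optimization, local gradient noise is known to cause a bias that persists as
$N$ grows \citep{mangold2024,tang2026}. Proposition~\ref{prop:lb} is an elementary
instance of that effect.

\section{A Lower Bound for Large Gradient Noise}\label{sec:lb}

The next result is not used in the proofs of the theorems.

\begin{proposition}\label{prop:lb}
There are problems indexed by $N$ that satisfy the hypotheses of Theorem~\ref{thm:main},
with $\sigma_g^2=N$ and with $d,\mu,L,L_H,A,K,T,\rho$ fixed, for which the following
holds. For any fixed $C>0$ and $0<\epsilon<1/C$, the step size \eqref{eq:step} gives
$\inf_{t\ge2}\W(\pi_t,\pi)\to\infty$ as $N\to\infty$.
\end{proposition}

\section{Preliminary Settings}\label{sec:settings}

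\subsection{Notation}

An \emph{array} $X=(X^{(c)})_{c\le N}$ consists of one random vector for each node. A
single random vector is identified with the array whose entries all equal it. Define
\[
\|X\|^2=\sum_cw_c\,\E|X^{(c)}|^2,\qquad \Pi X=\sum_cw_cX^{(c)},\qquad
\nabla F(X)=\bigl(\nabla f^{(c)}(X^{(c)})\bigr)_c .
\]
For this Hilbert norm, $\Pi$ is an orthogonal projection and $\nabla F$ is $L$-Lipschitz.
For a single vector $y$ we have $\Pi\nabla F(y)=\nabla f(y)$. Step~3 of the algorithm
applies the operator $Q_t$, which is $\Pi$ if $T$ divides $t+1$ and the identity
otherwise.

\subsection{Preliminary Lemmas}

\begin{lemma}[Linear comparison]\label{lem:linear}
Let $0<\alpha\le1/L$ and $\beta\ge0$. Suppose that square-integrable arrays satisfy
\begin{equation}\label{eq:rec}
e_{t+1}=Q_t\bigl(e_t-\alpha H_te_t+r_t+n_t+b_t\bigr),
\end{equation}
where $H_t$ multiplies each entry by a random symmetric matrix with spectrum in
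$[\mu,L]$, $\Pi r_t=0$, $(n_t)$ is a martingale difference sequence, and
$\|b_t\|\le\alpha(\mu\|e_t\|/2+\beta)$. Then
\[
\|e_t\|\le\Bigl(1-\frac{\alpha\mu}{2}\Bigr)^t\|e_0\|+\frac{2\beta}{\mu}+2\kappa\bar S,
\]
where $\bar S=T\sup_j\|r_j\|+\sqrt T\sup_j\|n_j\|+\sup_j\|\Pi n_j\|/\sqrt{\alpha L}$.
\end{lemma}

The matrices in $H_t$ may differ between nodes and may depend on $n_t$ in any way.

\begin{lemma}[Gaussian smoothing]\label{lem:gauss}
Under Assumptions~\ref{as:smooth} and~\ref{as:hess}, for $x\in\R^d$, $s\ge0$ and
$p\sim N(0,I_d)$,
\[
|\E\nabla f(x+sp)-\nabla f(x)|\le\tfrac12s^2L_H\sqrt d .
\]
\end{lemma}

Both lemmas are proved in Section~\ref{sec:pflem}.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}

Take $C_0\le1/(2\kappa)$, so that Theorem~\ref{thm:conv} applies. For $t\ge t_\epsilon$,
its first term is at most $e^{-\mu\gamma t/4}\sqrt{Ad}\le\epsilon/2$. By \eqref{eq:step},
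\[
\gamma T\sqrt d\le C\epsilon,\qquad \gamma T(1-\rho)Nd\le C\epsilon^2,\qquad
\sigma^2\gamma\omega/L\le C\epsilon^2,
\]
and therefore also
\[
\frac{\sigma^2\gamma^2T}{L}=(\gamma T\sqrt d)^2\,\frac{\sigma_g^2}{KT}
=\frac{(\gamma T\sqrt d)(\sigma^2\gamma\omega/L)}{\omega\sqrt d}
\le C^2\Lambda\epsilon^2\le C_0^2\epsilon^2 .
\]
Since $G\le(\sqrt A+L\sqrt{2/\mu})\sqrt d$, a small enough $C_0$ gives
$\mathcal E\le\epsilon/2$.

According to which entry attains the minimum in \eqref{eq:step}, $1/\gamma$ equals
\[
\frac{L^2\gamma}{C^2},\qquad \frac{dT^2\gamma}{C^2\epsilon^2},\qquad
\frac{dT^2(1-\rho)N}{C\epsilon^2}\qquad\text{or}\qquad
\frac{d\,\omega\sigma_g^2}{CK\epsilon^2}.
\]
If $\epsilon^2\le d/2$, the first expression is at most $L^2$ times the second, and
$t_\epsilon=O(\gamma^{-1}\log(d/\epsilon^2))$. This gives both counts. \qed

\section{Proof of Theorem~\ref{thm:conv}}\label{sec:pfconv}

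\paragraph{Step 1: the coupling.}
The averaged momentum $p_t=\sum_cw_cp_t^{(c)}$ is standard Gaussian. The array
$v_t=(p_t^{(c)}-p_t)_c$ satisfies $\Pi v_t=0$ and, by Pythagoras,
\[
\|v_t\|^2=\rho d+(1-\rho)Nd-d\le(1-\rho)Nd .
\]
Couple $Z_0\sim\pi$ optimally with $\theta_0$, independently of all momenta and seeds.
Given $Z_t$, let $z$ solve \eqref{eq:flow} with $z(0)=Z_t$ and $z'(0)=p_t$, and put
$Z_{t+1}=z(h)$. By induction, $Z_t$ and every $z(s)$ have law $\pi$. With $e_t=X_t-Z_t$
we thus have
\[
\W(\pi_t,\pi)\le\|\Pi e_t\|\le\|e_t\|,\qquad \|e_0\|=\W(\pi_0,\pi).
\]
All arrays below are square integrable, because the gradients are Lipschitz.

Fix $t$, and let $\E_t$ denote expectation given $(\theta_0,Z_0)$ and all earlier
iterations. Consider the line $y(s)=Z_t+sp_t$ for $0\le s\le h$, and write
$y_k=y(k\eta)$. For $Z\sim\pi$, strong convexity and integration by parts give
$\mu\E|Z-\theta^*|^2\le\E\langle\nabla f(Z),Z-\theta^*\rangle=d$. Hence
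$\|\nabla f(z(s))\|\le G$ and $\|y(s)-\theta^*\|^2\le d/\mu+\gamma d\le2d/\mu$. By
smoothness and \eqref{eq:flow},
\begin{equation}\label{eq:line}
\|\nabla F(y(s))\|\le G,\qquad \|z(s)-y(s)\|\le\alpha G .
\end{equation}

\paragraph{Step 2: the leapfrog paths are almost parallel to the line.}
Let $x_k$ be the array of positions after $k$ leapfrog steps of iteration $t$. By
\eqref{eq:leap},
\begin{equation}\label{eq:dev}
x_k-y_k-e_t=k\eta v_t-\sum_{j<k}a_{kj}\nabla F(x_j)-m_k,\qquad
m_k=\sum_{j<k}a_{kj}\bigl(\bar g_j-\nabla F(x_j)\bigr).
\end{equation}
Each gradient error is centered given all earlier evaluations at all nodes. So
$\E_tm_k=0$, distinct errors are orthogonal, and \eqref{eq:weights} gives
\begin{equation}\label{eq:noise}
\|m_k\|^2\le\gamma^2\sigma^2/2,\qquad \|\Pi m_k\|^2\le\omega\gamma^2\sigma^2/2 .
\end{equation}
Let $U=\max_{k\le K}\|x_k-y_k-e_t\|$. By \eqref{eq:line},
$\|\nabla F(x_j)\|\le G+L\|e_t\|+LU$, so
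\[
U\le h\|v_t\|+\alpha(G+L\|e_t\|+LU)+\gamma\sigma .
\]
Since $\alpha L\le1/2$, it follows that
\begin{equation}\label{eq:U}
U+\alpha G\le2\delta+\gamma L\|e_t\|,\qquad
\delta:=\sqrt{\gamma(1-\rho)Nd}+\gamma\sigma+\gamma G .
\end{equation}

\paragraph{Step 3: the recursion.}
Write $a_j=a_{Kj}$, so that $\sum_ja_j=\int_0^h(h-s)\,ds=\alpha$. We have
$e_{t+1}=Q_t(x_K-z(h))$, and by \eqref{eq:flow} and \eqref{eq:dev},
\[
x_K-z(h)=e_t+hv_t-m_K-\sum_ja_j\nabla F(x_j)+\int_0^h(h-s)\nabla f(z(s))\,ds .
\]
Introduce the quadrature error along the line,
\[
R=\int_0^h(h-s)\nabla f(y(s))\,ds-\sum_ja_j\nabla f(y_j).
\]
Adding and subtracting terms gives \eqref{eq:rec} with
\begin{align*}
\alpha H_te_t&=\sum_ja_j\bigl[\nabla F(y_j+e_t)-\nabla F(y_j)\bigr],\\
r_t&=(\Pi-I)\sum_ja_j\nabla F(y_j),\\
n_t&=hv_t-m_K+R-\E_tR,\\
b_t&=\E_tR+\int_0^h(h-s)\bigl[\nabla f(z(s))-\nabla f(y(s))\bigr]ds
-\sum_ja_j\bigl[\nabla F(x_j)-\nabla F(y_j+e_t)\bigr].
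\end{align*}
Here $H_t^{(c)}=\alpha^{-1}\sum_ja_j\int_0^1\nabla^2f^{(c)}(y_j+ue_t^{(c)})\,du$ is an
average of Hessians, so its spectrum lies in $[\mu,L]$. Also $\Pi r_t=0$,
$\|r_t\|\le\alpha G$ and $\E_tn_t=0$.

The integral and the sum in $R$ have the same total weight $\alpha$, so we may subtract
$\nabla f(Z_t)$ from every gradient in $R$. Lemma~\ref{lem:gauss}, smoothness and
$G^2\ge2Ld$ then give
\[
\|\E_tR\|\le\alpha\gamma L_H\sqrt d,\qquad
\|R-\E_tR\|\le\|R\|\le\gamma L\sqrt{\gamma d}\le\gamma G\sqrt{\alpha L}.
\]
Combining these bounds with \eqref{eq:line}, \eqref{eq:noise}, \eqref{eq:U} and
$\gamma L^2\le\mu/2$, we get
\begin{gather*}
\|n_t\|\le\delta,\qquad
\|\Pi n_t\|/\sqrt{\alpha L}\le\sigma\sqrt{\gamma\omega/L}+\gamma G,\\
\|b_t\|\le\alpha\gamma L_H\sqrt d+\alpha L(\alpha G+U)
\le\alpha\bigl(\mu\|e_t\|/2+\beta\bigr),\qquad \beta:=2L\delta+\gamma L_H\sqrt d .
\end{gather*}
Lemma~\ref{lem:linear} now proves the theorem, because $\alpha\mu/2=\mu\gamma/4$ and
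\[
\frac{2\beta}{\mu}+2\kappa\bar S\le\frac{2\gamma L_H\sqrt d}{\mu}
+\kappa\Bigl((4+2\sqrt T)\delta+(T+2)\gamma G+2\sigma\sqrt{\gamma\omega/L}\Bigr)
\le\mathcal E. \tag*{\qed}
\]

\section{Proof of Lemmas~\ref{lem:linear} and~\ref{lem:gauss}}\label{sec:pflem}

\subsection{Proof of Lemma~\ref{lem:linear}}

Put $\lambda=1-\alpha L$, and define $S_0=0$ and $S_{t+1}=Q_t(\lambda S_t+r_t+n_t)$. Let
$t_0=T\lfloor t/T\rfloor$. The product $Q_{t-1}\cdots Q_j$ is $\Pi$ for $j<t_0$ and the
identity for $t_0\le j<t$. Since $\Pi r_j=0$,
\[
S_t=\sum_{j<t_0}\lambda^{t-1-j}\,\Pi n_j+\sum_{t_0\le j<t}\lambda^{t-1-j}(r_j+n_j).
\]
Martingale differences are orthogonal, $\sum_{i\ge0}\lambda^{2i}\le1/(\alpha L)$, and the
second sum has fewer than $T$ terms. Hence $\|S_t\|\le\bar S$.

The difference $D_t=e_t-S_t$ satisfies
\[
D_{t+1}=Q_t\bigl((I-\alpha H_t)D_t+\alpha(LI-H_t)S_t+b_t\bigr).
\]
Since $Q_t$ does not increase norms,
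\begin{align*}
\|D_{t+1}\|&\le(1-\alpha\mu)\|D_t\|+\alpha(L-\mu)\bar S
+\frac{\alpha\mu}{2}\bigl(\|D_t\|+\bar S\bigr)+\alpha\beta\\
&=\Bigl(1-\frac{\alpha\mu}{2}\Bigr)\|D_t\|
+\frac{\alpha\mu}{2}\Bigl((2\kappa-1)\bar S+\frac{2\beta}{\mu}\Bigr).
\end{align*}
Iterate from $D_0=e_0$ and use $\|e_t\|\le\|D_t\|+\bar S$. \qed

\subsection{Proof of Lemma~\ref{lem:gauss}}

The average $f$ inherits Assumption~\ref{as:hess}. So $\nabla^2f$ is Lipschitz, and hence
differentiable almost everywhere. Let $\tau$ be uniform on $\{\pm1\}^d$. At any point of
differentiability, $\E\tau_i\tau_j=\mathbf 1_{i=j}$ gives
\[
|\Delta\nabla f|=\bigl|\E[(\partial_\tau\nabla^2f)\,\tau]\bigr|
\le L_H\,\E\bigl[|\tau|\,|\tau|_\infty\bigr]=L_H\sqrt d .
\]
For $s>0$, Gaussian integration by parts gives
\[
\frac{d}{ds}\E\nabla f(x+sp)=\E[\nabla^2f(x+sp)\,p]=s\,\E[\Delta\nabla f(x+sp)].
\]
Integrating in $s$ proves the lemma. \qed

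\section{Proof of Proposition~\ref{prop:lb}}\label{sec:pflb}

Take $d=K=\rho=1$, $T=2$, $w_c=1/N$ and $\theta_0=0$. Let every $f^{(c)}$ equal $f$,
where $f'(x)=2x+\sqrt{1+x^2}$, and let the gradient errors be $\pm\sqrt N$ with
independent uniform signs. The assumptions hold with $\mu=L_H=1$, $L=3$, $B=0$ and
$\sigma_g^2=N$. Since $\omega\sigma_g^2=1$, the value of $\gamma$ in \eqref{eq:step} does
not depend on $N$, and $\gamma\le C\epsilon/2<1$.

As $f'(x)\ge2x+|x|$, the mean $M_t=\E\theta_t$ satisfies
\[
M_{t+1}\le(1-\gamma)M_t-\alpha\sum_cw_c\,\E|X_t^{(c)}| .
\]
In particular $M_t\le0$ for all $t$. For odd $t$, the position $X_t^{(c)}$ has not been
averaged and has the form $Y\pm\alpha\sqrt N$ with a sign independent of $Y$. So
$\E|X_t^{(c)}|\ge\alpha\sqrt N$ for odd $t$, and
$M_t\le-(1-\gamma)\alpha^2\sqrt N$ for all $t\ge2$. The claim follows from
$\W(\pi_t,\pi)\ge|M_t-\int x\,d\pi|$. \qed

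\end{document}
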